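# The Polynomial-Time Phase Diagram of Sparse Single Index Models under a Partite Planted Clique Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recovery of a flat, nonnegative, $s$-sparse unit vector $\beta^*\in\mathbb R^d$ from $n$ samples of a Gaussian single index model, with $d$ polynomial in $s$. The link is either any efficiently computable link with Gaussian noise inside it, or a polynomial with additive Gaussian noise. Let $\lambda^2=\mathsf{Var}(\mathbb E[X^\top\beta^*\mid Y])$. We assume that partite planted clique, with parts of unequal sizes $\ell_t$, is hard when $\sum_t1/\ell_t\to0$. For $s\le n\le s^{2-\varepsilon}$, we prove that no polynomial-time estimator correlates with $\beta^*$ if $n\lambda^2/s\le\Theta-\varepsilon\log s$, where $\Theta$ is explicit. For a known link with nonvanishing second-order association, an efficient estimator succeeds if $n\lambda^2/s\ge\Theta+\varepsilon\log s$. In particular, a fixed link with $\lambda>0$ has threshold $2s\log(d/s)/\lambda^2$ when $d\ge s^{1+\Omega(1)}$. We also obtain the exact constant along the transition from linear regression to symmetric mixed regression.

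## 1 Introduction

In a single index model, the response $Y$ depends on the covariate $X\sim N(0,I_d)$ only through $X^\top\beta^*$. When $\beta^*$ is $s$-sparse, the known efficient estimators need order $s\log d$ samples for linear regression, but order $s^2\log d$ for phase retrieval [6]. Wang, Yang and Wang [17] interpolate between these behaviors with a mixture weight $\alpha$. In the statistical query model, at constant signal-to-noise ratio (SNR), they find a barrier of order $\min\{s^2,s/\alpha^2\}$ up to logarithmic factors.

Two questions remain. (i) Does this transition constrain all polynomial-time algorithms, and for general links? (ii) Where exactly does it occur? The constant matters, because for linear regression at constant SNR the whole statistical-computational gap is a constant factor.

**Main Contribution.** We answer both questions for flat signals and the noisy links described above, under Conjecture 2.3. A single reduction gives the lower bound for all of these links and for all $n\le s^{2-\varepsilon}$. A two-stage screening estimator matches it when the link has a second-order association. The conjecture extends the $k$-partite conjecture of [4] to unequal parts. We do not know whether it follows from the ordinary planted clique conjecture.

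The reduction has two components. The first reveals a small amount of side information, so that the unrevealed part of the data involves only centered hidden variables. The second builds the remaining covariates block by block. Clique edges steer the hidden partial sums of $X^\top\beta^*$ toward a hidden target, as in a Brownian bridge. For a large parameter $L$, each dyadic scale of part sizes supplies signal of order $L^{-1/2}$ and adds only $1/L$ to $\sum_t1/\ell_t$. Many scales together therefore give high SNR while the clique problem stays in its conjectured hard regime.

**Related Work.** Statistical query and low-degree lower bounds for these models appear in [1, 7, 8, 17]. For linear regression, Gamarnik and Zadik [9] give geometric evidence of a barrier at order $s\log d$. Bandeira et al. [2] find the sharp low-degree detection threshold and analyze screening. Takeuchi [15] computes the thresholds of message passing. These results concern restricted classes of algorithms.

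The closest reductions are those of Brennan and Bresler [4] for symmetric mixed regression, and of Lou, Bresler and Pananjady [10] for a class of even links. They establish the $s^2$ barrier in regimes of vanishing SNR, and do not locate the threshold set by the first-order association.

We borrow several tools. Gaussianizing edges goes back to [11], and applying a contraction and then completing the noise is from [4]. A different Gram–Schmidt type reduction appears in [5]. Our alternating revelations are modeled on the conditioning technique of [3]. The Gaussian deconvolution in §B.2 follows the idea of [10].

## 2 Background

### 2.1 Statistical Model

Let $S$ be a uniform $s$-subset of $[d]$ and let $\beta^*=\mathbf 1_S/\sqrt s$. We observe $n$ independent copies of $(X,Y)$, where
$$X\sim N(0,I_d),\qquad Z=X^\top\beta^*,\qquad G=\rho Z+\sigma\xi,\qquad Y\sim\mathsf P(\cdot\mid G).\tag{2.1}$$
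Here $\xi\sim N(0,1)$ is independent of $X$, $\rho^2+\sigma^2=1$, and $\mathsf P$ is a Markov kernel. Limits are taken as $s\to\infty$, and $\mathsf P$ and $\sigma$ may depend on $s$.

**Assumption 2.1.**

1. For a constant $D$, both $n$ and $d$ lie in $[s,s^D]$.
2. We have $0<\sigma\le1/2$ and $\log(1/\sigma)=o(\sqrt{\log s})$.
3. In polynomial time one can sample $Y$ given $G$. One can also sample from, and compute the mean of, the law of $G$ given $Y$ and a Gaussian observation of $G$.

Noise exceeding $1/2$ can be moved into $\mathsf P$. Thus (2.1) includes linear regression, probit regression and the mixed regression of [17] at every constant SNR.

**Definition 2.2** (Associations). The *first-order association* is $\lambda^2=\mathbb E[(\mathbb E[Z\mid Y])^2]$. The model has a *second-order association* if there is a computable $\psi$ with $|\psi|\le1$ and $\mathbb E\psi(Y)=0$ such that $\lambda_2=\mathbb E[\psi(Y)(Z^2-1)]$ is bounded below by a positive constant.

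These are versions of the Stein associations of [17], with a transformation of $Y$ allowed at both orders as in [8].

### 2.2 Computational Model

Algorithms are randomized and may depend on the parameters of the model. As is customary in such reductions, we use exact real arithmetic and treat sampling from, and integration against, explicit one-dimensional densities as elementary operations.

Take disjoint vertex sets of sizes $\ell_1,\dots,\ell_J$. Under $H_0$, each pair of vertices in different parts is an edge independently with probability $1/2$. Under $H_1$, we also choose one uniform vertex from each part and join the chosen vertices into a clique.

**Conjecture 2.3** (Partite planted clique). If $\sum_t1/\ell_t\to0$, then for every polynomial-time test the sum of the type-I and type-II errors is at least $1-o(1)$.

For equal parts on $N$ vertices, the condition reads $J=o(\sqrt N)$, which is the $k$-partite conjecture of [4].

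Unequal parts do not help low-degree tests. The squared norm of the likelihood ratio, projected to degree at most $k$, equals $\sum_vN_{v,k}\,e_v(1/\ell_1,\dots,1/\ell_J)$. Here $e_v$ is the elementary symmetric polynomial, and $N_{v,k}$ counts graphs on $v$ labeled vertices with at most $k$ edges and no isolated vertex. By Maclaurin's inequality, for fixed $J$ and $\sum_t1/\ell_t$ this norm is largest at equal sizes. Such a calculation is only evidence; see [13].

## 3 Main Results

### 3.1 Lower Bound

Write $\mu^2=n\lambda^2/s$, $\Lambda=\log(d/s)$ and $A=\log(n/s)$. Define
$$\Theta=\sup_{0<x\le1}\frac{2(x\Lambda-A)}{x(1+x)}=\begin{cases}2\big(\sqrt{\Lambda+A}-\sqrt A\big)^2,&A\le\Lambda/3,\\[2pt] \Lambda-A,&A\ge\Lambda/3.\end{cases}\tag{3.1}$$

**Theorem 3.1.** Suppose that Assumption 2.1 and Conjecture 2.3 hold, and fix $\varepsilon>0$. If
$$n\le s^{2-\varepsilon}\qquad\text{and}\qquad\mu^2\le\Theta-\varepsilon\log s,\tag{3.2}$$
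then every polynomial-time estimator with $\|\widehat\beta\|=1$ satisfies $\mathbb E\langle\widehat\beta,\beta^*\rangle^2\to0$, even if it knows the link.

The proof is in §B.1. The matching upper bound is Theorem A.1.

### 3.2 Phase Transition

We call $n^*$ the *polynomial-time threshold* if the following holds for every fixed $\varepsilon>0$. With $(1+\varepsilon)n^*$ samples, some polynomial-time estimator has correlation tending to one. With $(1-\varepsilon)n^*$ samples, all of them have correlation tending to zero. Substituting into Theorems 3.1 and A.1 gives two corollaries.

**Corollary 3.2** (Fixed links). Under Assumption 2.1 and Conjecture 2.3, fix $\mathsf P$ and $\sigma$, and let $d\ge s^{1+\Omega(1)}$. If $\lambda>0$, then
$$n^*=2s\log(d/s)/\lambda^2.$$
If $\lambda=0$, then for every fixed $\varepsilon>0$, all polynomial-time estimators have vanishing correlation when $n\le s^{-\varepsilon}\min\{s^2,d\}$.

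Linear regression at SNR $\gamma$ has $n^*=2(1+1/\gamma)s\log(d/s)$. Its statistical threshold is $2s\log(d/s)/\log(1+\gamma)$, for large $\gamma$ and $s\le d^{1/2-\Omega(1)}$ [14]. For $Y=\mathrm{sign}(G)$ we get $n^*=\pi s\log(d/s)/\rho^2$.

The hard instance of [17] is $Y=\pm\sqrt\gamma Z+N(0,1)$, where the sign is independent with mean $\alpha$. It has $\lambda^2=\alpha^2\gamma/(1+\gamma)$ and a second-order association that does not depend on $\alpha$.

**Corollary 3.3** (The mixture model). Assume Conjecture 2.3. Fix $\gamma,q>0$ and $u\ge0$, and let $d=\lceil s^{1+q}\rceil$ and $\alpha=s^{-u/2}$.

1. If $u<1$ and $u\le q/3$, then $n^*=2(\sqrt{q+u}-\sqrt u)^2\,(1+1/\gamma)\,s\log s/\alpha^2$.
2. If $q/3\le u<\min\{1,q\}$, then $n^*=(q-u)(1+1/\gamma)\,s\log s/\alpha^2$.
3. If $u\ge\min\{1,q\}$, or if $\alpha=0$, the polynomial-time sample complexity is $s^{o(1)}\min\{s^2,d\}$.

For $u>0$, the two associations cooperate. In the first regime, first-order screening finds a vanishing fraction of the support with few false positives. In the second, it finds a set that consists mostly of null coordinates but is enriched in the support. In both, the second-order association then recovers the rest.

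### 3.3 Implication for Additive Noise

**Proposition 3.4.** Let $Y=f(Z)+N(0,\varsigma^2)$ with $\varsigma>0$ fixed. Let $f$ be one of two fixed polynomials, chosen independently for each sample with probabilities $\alpha$ and $1-\alpha$, where $\alpha$ may depend on $s$. Then Theorems 3.1 and A.1 hold for this model, with Assumption 2.1 replaced by its first item.

The proof is in §B.2. Under Conjecture 2.3, the case $f(z)=z^2$ gives the barrier $s^{2-o(1)}$ conjectured in [6], at every constant noise level and for $s^2\le d\le s^D$.

Our lower bound does not cover noiseless models, or nonsmooth links with only additive noise. We do not claim that it is tight when both associations vanish.

## A Upper Bounds

**Notation.** From now on $X\in\mathbb R^{n\times d}$, $G\in\mathbb R^n$ and $Y$ collect the $n$ samples. A quantity is *negligible* if it is $O(s^{-C})$ for every $C$. An event is *overwhelming* if its complement has negligible probability. We write $U\prec V$ if $|U|\le s^{c}V$ is overwhelming for every $c>0$. Matrix norms are operator norms unless marked otherwise.

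For $\|w\|^2\le c$, let $\mathsf M_c(g,w)$ be the law of a matrix with independent rows $N(g_iw,\,cI-ww^\top)$. With $w=\rho\beta^*$, the law of $X$ given $(S,G,Y)$ is $\mathsf M_1(G,w)$.

Put $m_i=\mathbb E[G_i\mid Y_i]$ and $e=m/\|m\|$, with $e$ an arbitrary unit vector if $m=0$. Then $\lambda^2=\rho^2\mathbb Em_i^2$. Jensen's inequality gives $\mathbb E\exp(\mathbb E[G_i^2\mid Y_i]/4)\le\sqrt2$. Truncation with Bernstein's inequality, and a union bound, give respectively
$$\rho\|m\|/\sqrt s-\mu\prec s^{-1/2},\qquad\mathbb P\big(\max_i\mathsf{Var}(G_i\mid Y_i)>8\log n\big)\to0.\tag{A.1}$$

**Theorem A.1.** Suppose that items 1 and 3 of Assumption 2.1 hold, with $\sigma=0$ allowed, and that the link is known. Fix $\varepsilon>0$. A polynomial-time estimator achieves $\langle\widehat\beta,\beta^*\rangle\to1$ in probability in each of the following cases.

(a) $\mu^2\ge2\Lambda+\varepsilon\log s$.

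(b) There is a second-order association, $n\le s^2$, and $\mu^2\ge\Theta+\varepsilon\log s$.

(c) There is a second-order association and $n\ge s^{2+\varepsilon}$.

Parts (a) and (c) are the familiar marginal and diagonal screening rules.

*Proof.* Let $z=X^\top e$. We may write
$$z=N+\big(\rho\langle G,e\rangle-(1-\sigma)\langle N,\beta^*\rangle\big)\beta^*,\qquad N\sim N(0,I_d).$$
By (A.1), $z=N+(\mu+o_{\mathbb P}(1))\mathbf 1_S$.

(a) Threshold $z$ at $(2\Lambda+\frac\varepsilon2\log s)^{1/2}$. This gives $o_{\mathbb P}(s)$ false positives and false negatives.

(c) We have $\mathbb E[\psi(Y_i)X_iX_i^\top]=\lambda_2\beta^*\beta^{*\top}$. By Bernstein's inequality, the empirical diagonal entries have uniform error $O(\sqrt{\log d/n})=o(1/s)$. The $s$ largest entries therefore identify $S$.

(b) If $A\le c\log s$ for a small enough $c=c(\varepsilon,D)>0$, then $\Theta\ge2\Lambda-\frac\varepsilon2\log s$ and (a) applies. So assume $A>c\log s$.

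Reserve a small constant fraction of the samples and compute $z$ from the rest. Its strength $\mu_1$ still satisfies $\mu_1^2\ge\Theta+\frac\varepsilon2\log s$. Let $x$ maximize $I(x)=x\Lambda-x(1+x)\mu_1^2/2$ over $[0,1]$. By (3.1),
$$I(x)\le\min\{xD\log s,\ A-\tfrac{\varepsilon}{4}x\log s\}\le A-c'\log s$$
for a constant $c'>0$. Optimality gives $xI'(x)\ge0\ge(1-x)I'(x)$. These two inequalities are equivalent to
$$x^2\mu_1^2/2\le I(x),\qquad\Lambda+x^2\mu_1^2-(1+x)^2\mu_1^2/2\le I(x).\tag{A.2}$$

Let $b$ be the normalized indicator of $\{j:z_j\ge(1+x)\mu_1\}$. With high probability this set contains at least $s^{1-o(1)}e^{-x^2\mu_1^2/2}$ elements of $S$, a quantity that diverges because $n\le s^2$. It contains at most $s^{o(1)}d\,e^{-(1+x)^2\mu_1^2/2}$ other elements. By (A.2),
$$\langle b,\beta^*\rangle^2\ge s^{-o(1)}e^{-I(x)}\ge s^{1+c'-o(1)}/n.$$

On the reserved samples, average $\psi(Y_i)\langle X_i,b\rangle X_{ij}$ for each $j$. The mean is $\lambda_2\langle b,\beta^*\rangle\beta_j^*$ and the uniform error is $O(\sqrt{\log d/n})$. The $s$ largest averages identify $S$. $\square$

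## B Proof of Main Results

### B.1 Proof of Theorem 3.1

Assume $\varepsilon\le1$. Suppose that for some $c_0>0$ and infinitely many $s$, a polynomial-time estimator has $\langle\widehat\beta,\beta^*\rangle^2\ge c_0$ with probability at least $c_0$. We construct a test that violates Conjecture 2.3. Set
$$\delta=\frac{\varepsilon^2}{200D},\quad K=\lceil\sqrt n\,s^{2\delta}\rceil,\quad\tau=\frac{s^{1-\delta}}{K^2},\quad R=\lceil1/\delta\rceil,\quad\eta=\frac{\sigma^2}{8R}.$$
Then $\sqrt s\le K\le2s^{1-3\delta}$ and $K\tau\ge s^{2\delta}/2$.

**Step 1: side information.** The following identities split a public summand off the data.

**Lemma B.1.** Whenever the laws below are defined, the sum of $O$ and $X'$ has law $\mathsf M_c(g,w)$ in each of two cases.

(i) $O\sim\mathsf M_\eta(g,b)$, $\chi=1-\|b\|^2/\eta>0$, and, given $O$,
$$X'\sim\mathsf M_{c-\eta}\big((g-Ob/\eta)/\sqrt\chi,\ (w-b)/\sqrt\chi\big).$$

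(ii) $O=aw^\top+\sqrt\eta\,W$ with $W$ standard Gaussian, and independently $X'\sim\mathsf M_{c-\eta}(g-a,w)$.

The proof is in §C.1.

The reduction privately draws $(G,Y)$ from (2.1). Independently, it draws a set $S$ that contains each coordinate with probability $s/d$, independently across coordinates. It puts $w=\rho\mathbf 1_S/\sqrt s$ and draws
$$z\sim N(\|m\|w,I_d).$$
The *transcript* $\mathcal T$ starts as $(Y,z)$. Starting from $g=G-m$ and $w'=w$, the reduction performs $R$ rounds of two operations.

1. Let $b=\mathbb E[w'\mid\mathcal T]$, replaced by zero if $\|b\|>s^{-\delta}$. Append $O\sim\mathsf M_\eta(g,b)$ to $\mathcal T$. Replace $(g,w')$ by $\big((g-Ob/\eta)/\sqrt\chi,\,(w'-b)/\sqrt\chi\big)$.
2. Let $a=\mathbb E[g\mid\mathcal T]$. Append $aw'^\top+\sqrt\eta W$ to $\mathcal T$. Replace $g$ by $g-a$.

Throughout, $g=\omega(G-\bar g)$ and $w'=\omega(w-\bar w)$, where $\omega,\bar g,\bar w$ are functions of $\mathcal T$ with
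$$1\le\omega^2\le1+s^{-\delta},\qquad\|\bar w\|\le Rs^{-\delta}.\tag{B.1}$$
Let $O_\Sigma$ be the sum of the $2R$ appended matrices. Put $c=1-2R\eta=1-\sigma^2/4$, $\widetilde w=w'/\sqrt c$ and $p_j=\mathbb P(j\in S\mid\mathcal T)$.

When $|S|=s$, (B.1) shows that all the laws in Lemma B.1 are defined. Applying the lemma backward through the rounds gives
$$X''\mid(\mathcal T,G,S)\sim\mathsf M_1(g,\widetilde w)\quad\Longrightarrow\quad O_\Sigma+\sqrt c\,X''\mid(S,G,Y,z)\sim\mathsf M_1(G-m,w).\tag{B.2}$$

**Lemma B.2.** Given the final transcript, all the variables $G_i$ and $w_j$ are independent, and $\mathbb E[g\mid\mathcal T]=0$. Moreover,
$$g_i\prec1,\qquad\mathsf{Var}(g_i\mid\mathcal T)\prec1,\qquad\sum_jp_j^2\prec s^{2-10\delta}/n,\qquad\|\mathbb E[\widetilde w\mid\mathcal T]\|\prec s^{-3},$$
and $\sum_jp_j\le(1+s^{-\delta})s$ with overwhelming probability.

The proof is in §C.2. The reduction now discards $G$ and $S$. The clique will select fresh posterior samples to replace them.

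**Step 2: the graph.** Let $\kappa\in(0,1]$ be the constant supplied by Lemma B.4 below. Put $L=\lceil\log s\rceil$ and $\vartheta=\kappa/(10\sqrt L)$. Let $Q$ be the least integer with $(1-\vartheta)^Q\le\sigma^2/8$. By Assumption 2.1, $Q=o(L)$. The input graph has the following parts.

| Family | Number of parts | Size $\ell_t$ | Weight $v_t^2$ |
|---|---|---|---|
| label | $\lceil\sqrt n\rceil$ | $\lceil\sqrt n\,s^\delta\rceil$ | none |
| heavy class $k$, $1\le k\le\lceil\log_2(1/\tau)\rceil$ | $\lceil2^{-k}Ks^{-\delta}\rceil$ | $\lceil2^{-k}K\rceil$ | $1/K$ |
| ladder level $k$, $1\le k\le Q$ | $2^kK$ | $2^kKL$ | $\vartheta(1-\vartheta)^{k-1}/(2^kK)$ |

The graph has polynomial size, and
$$\sum_t1/\ell_t=Q/L+O(s^{-\delta}\log s)\to0.$$

Number the weighted parts $V_1,V_2,\dots$, with the heavy parts first and then the ladder by increasing level. Let $T_t=1-\sum_{i\le t}v_i^2$. Then, for large $s$,
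$$\frac{s^{-o(1)}}K\le v_t^2\le\frac1K,\qquad T_t\ge s^{-o(1)},\qquad v_t^2\sum_{i<t}\ell_iv_i^2\le\frac{\kappa^2T_{t-1}^2}{32}.\tag{B.3}$$
To check this, note that the heavy parts have total weight $O(s^{-\delta})$ and contribute $O(s^{-\delta})$ to the left side of the last inequality. For $t$ at level $k$, we have $T_{t-1}\ge(1-o(1))(1-\vartheta)^k$. Summing a geometric series shows that the ladder contributes at most $(2+o(1))L\vartheta^2(1-\vartheta)^{2k}$, and $2L\vartheta^2=\kappa^2/50$.

**Step 3: candidates.** Divide $[n]$ evenly among the label parts. For each label vertex, draw an independent posterior copy of $G$ on the block of its part. The corresponding values of $g$, padded with zeros, form one column of a matrix $F$.

Next partition $[d]$ into sets $J_t$, one for each weighted part. For each $t$, draw $2\ell_t$ independent posterior copies of $w$ on $J_t$. Let $h_{t,1},\dots,h_{t,2\ell_t}$ be the corresponding values of $\widetilde w-\mathbb E[\widetilde w\mid\mathcal T]$ on $J_t$, padded with zeros. Add $\mathbb E[\widetilde w\mid\mathcal T]$ to every $h_{1,j}$. Let $H$ have columns $h_{t,j}/v_t$.

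**Lemma B.3.** The sets $J_t$ can be computed from $\mathcal T$ so that, with overwhelming probability, $\|H\|\le1$ and $\|F\|^2\le Ks^{-\delta/2}$.

The proof is in §C.3. The run aborts if either bound fails.

**Step 4: the bridge.** Under $H_1$, let $x_t^*$ be the clique vertex in $V_t$. Let $g^*$ be the sum of the columns of $F$ indexed by clique vertices.

**Lemma B.4.** For every constant $C$ there are a constant $\kappa$ and a polynomial-time algorithm with the following property. It draws injections $\pi_t:V_t\to[2\ell_t]$ independently of its input. Given the graph and $F$ with $\|F\|^2\le Ks^{-\delta/2}$, it outputs a matrix $\widetilde X$. Put $j_t=\pi_t(x_t^*)$, and let $v$ have entry $v_t$ at each position $(t,j_t)$ and zeros elsewhere. For every fixed clique, the law of $((j_t)_t,\widetilde X)$ is within $s^{-C}$ in total variation of a law under which $\widetilde X\mid(j_t)_t\sim\mathsf M_1(g^*,v)$.

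The proof is in §C.4. With a fresh standard Gaussian matrix $W$, set
$$X''=\widetilde XH^\top+W(I-HH^\top)^{1/2},\qquad X=ez^\top+(I-ee^\top)\big(O_\Sigma+\sqrt c\,X''\big).$$
Run the estimator on $(X,Y)$.

**Step 5: the law of the output.** Glue together the posterior copies indexed by the clique's label vertices and by the positions $j_t$. Call the result $(G^*,S^*)$. By Lemma B.2, $(\mathcal T,G^*,S^*)$ has the same law as $(\mathcal T,G,S)$, and it is independent of the graph and the clique. Its values of $g$ and $\widetilde w$ are $g^*$ and $Hv$.

The map $\widetilde X\mapsto X''$ takes $\mathsf M_1(g^*,v)$ to $\mathsf M_1(g^*,Hv)$. Hence on $\{|S^*|=s\}$, up to total variation $2s^{-C}$, the run does not abort and agrees with an *ideal run* in which the hypothesis of (B.2) holds exactly.

Two differences from the true model remain. There, $|S|=s$ always, and $X^\top e\sim N(\langle G,e\rangle w,I-ww^\top)$. Let $\mathcal L$ be the likelihood ratio of the true law of $(S,G,Y,X^\top e)$ to the law of $(S^*,G^*,Y,z)$. Since $(I-ee^\top)m=0$, (B.2) shows that the ideal run reweighted by $\mathcal L$ produces exactly the model (2.1), with $\beta^*=\mathbf 1_{S^*}/\sqrt s$.

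The two conditional laws of $z$ differ only along $\beta^*$, and $\mathbb P(|S^*|=s)\ge1/(d+1)$. Therefore
$$\mathcal L\le(d+1)\sigma^{-1}\exp(\zeta^2/2),\qquad\zeta=\langle z,\beta^*\rangle-\rho\|m\|.$$
In the true model, $\zeta=\rho\langle G-m,e\rangle+N(0,\sigma^2)$. By (A.1) and Chebyshev's inequality, there is a constant $C_0=C_0(c_0,D)$ such that $\mathcal L\le s^{C_0}$ with true probability at least $1-c_0/4$. We take $C=C_0+1$ in Lemma B.4.

Let $\mathcal E$ be the event that the run does not abort, $|S^*|=s$, and $\langle\widehat\beta,\beta^*\rangle^2\ge c_0$. We have shown that
$$\mathbb E\big[\mathcal L\,\mathbf 1\{\mathcal E,\ \mathcal L\le s^{C_0}\}\big]\ge c_0/2.$$
By independence, $\mathcal L$ has conditional mean one given the graph and the clique. So with probability at least $c_0/4$ over these, the conditional version of this expectation is at least $c_0/4$. In that case $\mathcal E$ has conditional probability at least $c_0s^{-C_0}/4$.

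Perform $\lceil s^{C_0+1}\rceil$ independent runs on the same graph. With probability at least $c_0/4-o(1)$, the event $\mathcal E$ occurs in one of them.

**Step 6: the test.** Put $c_1=\sqrt{c_0}/2$. In each run that does not abort, let $y=H^\top\widehat\beta$ and
$$U=\bigcup_t\{x\in V_t:\ |y_{t,\pi_t(x)}|\ge c_1v_t/2\}.$$
Since $\|y\|\le1$, (B.3) gives $|U|\le Ks^{o(1)}\le K^{1.1}$. Let $\mathrm{disc}(U)$ be the number of edges minus the number of nonedges among pairs of $U$ in different parts. Reject $H_0$ if $\mathrm{disc}(U)\ge K^{1.8}$ in some run.

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the unplanted graph has $|\mathrm{disc}(U')|\le K^{1.7}$ for all sets with $|U'|\le K^{1.1}$. The type-I error is thus $o(1)$.

On $\mathcal E$, (B.1) gives $|\sum_tv_ty_{t,j_t}|=|\langle\widehat\beta,Hv\rangle|\ge c_1$. Clique vertices outside $U$ contribute at most $c_1/2$ to this sum. By Cauchy–Schwarz and $v_t^2\le1/K$, the set $U$ contains $k\ge c_1^2K/4$ clique vertices. Apply the discrepancy bound for the graph before planting, both to $U$ and to these $k$ vertices. It gives
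$$\mathrm{disc}(U)\ge\tbinom k2-2K^{1.7}\ge K^{1.8}.$$
The test has power at least $c_0/4-o(1)$ for infinitely many $s$, contradicting Conjecture 2.3. $\square$

### B.2 Proof of Proposition 3.4

Theorem A.1 applies directly with $\sigma=0$. For the lower bound, we approximate the law of one pair $(Z,Y)$, with negligible total variation error, by a model (2.1) with $\sigma=(\log s)^{-C_1}$. This suffices, because $1-\lambda^2$ is the minimum mean squared error for estimating $Z$ from $Y$. Clipping estimators at $\pm\log s$ shows that this error changes negligibly.

By linearity we may treat a single polynomial $f$. The conditional density $q(y\mid x)$ of $f(x)+N(0,\varsigma^2)$ is entire in $x$. Choose $C_1$ so large that $|f(x+\zeta)-f(x)|\le(\log s)^{-3}$ for real $|x|\le2\log s$ and complex $|\zeta|\le4\sigma\log s$. For such $x$ and $\zeta$,
$$q(y\mid x+\zeta)=(1+o(1))\,q(y\mid x)\qquad\text{when }|y-f(x)|\le2\varsigma\log s.\tag{B.4}$$

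Let $\sigma'=\sigma/\rho$ and $\xi'\sim N(0,1)$, and define
$$k(y\mid x)=\mathbb E\big[q(y\mid x+i\sigma'\xi')\,\mathbf 1\{|\xi'|\le\log s\}\big].$$
This is real by symmetry and positive on the range (B.4). Its integral over that range differs negligibly from one, since a Gaussian density with complex mean integrates to one and the tails are negligible.

For $x=G/\rho$ with $|x|\le2\log s$, let $\mathsf P(\cdot\mid G)$ be the normalized restriction of $k(\cdot\mid x)$ to that range. For other $x$, use $q(\cdot\mid x)$. This kernel has an explicit density, so it satisfies item 3 of Assumption 2.1.

Now take $|z|\le\log s$ and $|y-f(z)|\le\varsigma\log s$. Up to a negligible relative error, the new density of $Y$ given $Z=z$ is at least
$$\mathbb E\big[q\big(y\mid z+\sigma'(\xi+i\xi')\big)\,\mathbf 1\{|\xi|,|\xi'|\le\log s\}\big].$$
On the disc $|\xi+i\xi'|\le\log s$, the mean value property gives $q(y\mid z)$ times the probability of the disc. The corners contribute a negligible multiple of $q(y\mid z)$ by (B.4). The excluded pairs $(z,y)$ have negligible probability. $\square$

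## C Proof of Lemmas

### C.1 Proof of Lemma B.1

Part (ii) follows by adding means and covariances.

For (i), write $O_i=g_ib+N_i$ and $u=w-b$. The $i$-th row of the sum is
$$g_iw+N_i-\frac{\langle N_i,b\rangle}{\eta\chi}u+N_i',$$
where $N_i'\sim N(0,(c-\eta)I-uu^\top/\chi)$ is independent of $N_i$. We have $\mathsf{Cov}(N_i,\langle N_i,b\rangle)=\eta\chi b$. The covariance of the row is therefore
$$cI-bb^\top-bu^\top-ub^\top+\Big(\frac{\|b\|^2}{\eta\chi}-\frac1\chi\Big)uu^\top=cI-ww^\top.\qquad\square$$

### C.2 Proof of Lemma B.2

Given the preceding transcript, the likelihood of each new observation is either a product of functions of the individual $G_i$ or a product of functions of the individual $w_j$. This proves independence. It also shows that operation 1 leaves the posterior of $w$ unchanged, and operation 2 leaves that of $G$ unchanged. In particular, $g$ is centered initially and after every round.

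*The initial posterior.* Restricting the supremum in (3.1) to $x\ge\varepsilon/(4D)$ lowers it by at most $\frac\varepsilon2\log s$. By (3.2), some such $x$ satisfies
$$x(1+x)\mu^2/2-x\Lambda\le-A-\frac{\varepsilon^2}{16D}\log s.\tag{C.1}$$
Also, (3.2) forces $d/s\to\infty$.

Put $\widehat\mu=\rho\|m\|/\sqrt s$ and $L_j=\exp(\widehat\mu z_j-\widehat\mu^2/2)$. Initially $p_j\le\min\{1,2sL_j/d\}\le2(sL_j/d)^x$. Hence
$$\mathbb E\Big[\sum_jp_j^2\,\Big|\,Y\Big]=s\,\mathbb E[p_1\mid1\in S,Y]\le2s\exp\big(x(1+x)\widehat\mu^2/2-x\Lambda\big).$$
By (A.1) and (C.1), this is overwhelmingly at most $s^{2-10\delta}/n$, which is at least one. Given $Y$, the $p_j$ are independent and lie in $[0,1]$. Chernoff's bound gives $\sum_jp_j^2\prec s^{2-10\delta}/n$ and $\sum_jp_j-s\prec\sqrt s$.

*The rounds.* We show by induction that in round $k$ we have $\|\bar g\|_\infty\prec1$ and
$$\|b\|\prec\epsilon_k:=s^{-5\delta k}\sqrt{s/n}.$$
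In particular, with overwhelming probability $b$ is never replaced by zero. For $k=1$ the claim follows from $\bar g=m$ and $b=\rho p/\sqrt s$.

In operation 1, $\langle O_i,b\rangle\prec\epsilon_k$. The posterior of $g_i$ is multiplied by
$$\exp\Big(\frac{g_i\langle O_i,b\rangle-g_i^2\|b\|^2/2}{\eta-\|b\|^2}\Big).$$
On $|G_i|\le4\log s$, this factor differs from one by $\prec\epsilon_k$. At every stage, Markov's inequality gives $\mathbb E[e^{G_i^2/4}\mid\mathcal T]\le e^{\log^2s}$ with overwhelming probability. The remaining values of $G_i$ therefore contribute negligibly to the normalizing constant and to the mean. The previous mean was zero, so $\|a\|_\infty\prec\epsilon_k$. The bound on $\bar g$ persists.

In operation 2, the log-odds of $j\in S$ change by a variable of law $N(\pm\nu^2/2,\nu^2)$, where
$$\nu=\omega\rho\|a\|/\sqrt{s\eta}\prec s^{-5\delta k}.$$
So each $p_j$ changes by a relative amount $\prec s^{-5\delta k}$. The bounds on $\sum_jp_j$ and $\sum_jp_j^2$ in the lemma follow.

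The vector $w'$ was centered before operation 2. Its new mean thus has norm $\prec s^{-5\delta k}\|p\|/\sqrt s\prec\epsilon_{k+1}$. This completes the induction, and $\epsilon_{R+1}\le s^{-5}$. The bounds on $g_i$ and its variance follow from the exponential moment bound above. $\square$

### C.3 Proof of Lemma B.3

We use the following form of the matrix Chernoff bound [16]. Let $M_j$ be independent positive semidefinite matrices of polynomial dimension with $\|M_j\|\le B$. For $0<x\le1$, with overwhelming probability,
$$\Big\|\sum_jM_j\Big\|\le(1+x)\Big\|\sum_j\mathbb EM_j\Big\|+\frac{B\log^2s}x.\tag{C.2}$$
By truncation, it is enough that $\|M_j\|\le B$ be overwhelming. We apply (C.2) given $\mathcal T$, taking the $M_j$ to be the outer products of the rows of a block.

The matrix $F$ is block diagonal. Each block has $O(\sqrt n)$ rows and $\lceil\sqrt ns^\delta\rceil$ columns. Its entries are independent and centered, and both the entries and their variances are $\prec1$. Thus $\|F\|^2\prec\sqrt ns^\delta\le Ks^{-\delta}$.

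For $H$, call $\mathsf{Var}(\widetilde w_j\mid\mathcal T)\le\omega^2\rho^2p_j/(cs)$ the *load* of coordinate $j$. Each load is at most $1/s=o(\sigma^2v_t^2)$. Assign coordinates with $p_j\le\tau$ to the ladder, and those with $2^{k-1}\tau<p_j\le2^k\tau$ to heavy class $k$. Fill each part greedily up to load $(1-\sigma^2/8)v_t^2$.

By Lemma B.2, this assignment succeeds with overwhelming probability:

- The total load is at most $(1+s^{-\delta})^2\rho^2/c\le1-\sigma^2/2$, while the ladder has total weight at least $1-\sigma^2/8$.
- The load of class $k$ is at most $\sum_jp_j^2/(2^{k-1}\tau s)\prec2^{-k}s^{-5\delta}$, while its total weight is at least $2^{-k}s^{-\delta}$.

If it fails, use an arbitrary assignment.

Every $j\in J_t$ has $\ell_tp_j\le s^{o(1)}K\tau$. Before the mean is added, row $j$ of $(h_{t,1},\dots,h_{t,2\ell_t})$ consists of independent, scaled, centered Bernoulli variables. Its squared norm is
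$$\prec(1+\ell_tp_j)/s\prec s^{-\delta}/K.$$
Its expected outer product is its load times the identity. By (C.2) with $x=\sigma^2/32$, every block of $H$ has squared norm at most $1-\sigma^2/16$.

The blocks occupy disjoint rows and columns. Adding the mean changes the norm by $\prec Ks^{-3}$, which is $o(\sigma^2)$. $\square$

### C.4 Proof of Lemma B.4

*Gaussianizing the edges.* Put $\theta=s^{-\delta/5}$ and fix an integer $r$ with $r\delta/5\ge C+3$. Let $\varphi$ be the standard Gaussian density and $\mathrm{He}_l$ the Hermite polynomials.

By linear independence, there are bounded functions $\phi_1,\dots,\phi_r$ supported on $[-1,1]$ with $\int\phi_k\mathrm{He}_l\,\varphi=\mathbf 1\{k=l\}$ for $0\le l\le r$. Choose $\kappa\in(0,1]$ so small that $\phi=\sum_k\kappa^k\phi_k$ has $|\phi|\le1$.

For each pair of vertices in different parts, draw $a_{xx'}$ with density $(1+\phi)\varphi$ if the pair is an edge, and $(1-\phi)\varphi$ otherwise. Given the clique, these variables are independent. They are standard Gaussian except on clique pairs, where they have density $(1+\phi)\varphi$.

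The functions $1+\phi(y)$ and $e^{\kappa y-\kappa^2/2}$ have the same Hermite coefficients through degree $r$, and their $L^2(\varphi)$ distance is at most $4$. The map $a\mapsto\theta a+N(0,1-\theta^2)$ multiplies the degree-$l$ coefficient by $\theta^l$. So on a clique pair,
$$\mathrm{TV}\big(a_{xx'}+N(0,\theta^{-2}-1),\ N(\kappa,\theta^{-2})\big)\le2\theta^{r+1}.\tag{C.3}$$

*Lowering one variance.* Put $\Delta_t=v_t^2/T_{t-1}$. By (B.3), $\sqrt n\Delta_t\le s^{-2\delta+o(1)}$. Draw $E_t\in\mathbb R^{n\times2\ell_t}$ with independent $N(0,I/2)$ columns, except that the column at one uniform position is $N(0,(1/2-\Delta_t)I)$.

The posterior of that position is proportional to $\exp(-2\Delta_t\|E_{t,j}\|^2/(1-2\Delta_t))$. By concentration of the column norms, with overwhelming probability every posterior probability is at most $1/\ell_t$. If this fails, let $\pi_t$ be any injection.

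Otherwise use systematic sampling [12]. Cut a circle of length one into half-open arcs with these probabilities as lengths. Place the vertices of $V_t$ at equal spacing, with a uniform rotation. Let $\pi_t(x)$ be the index of the arc containing $x$. This map is injective, and each $\pi_t(x)$ has the posterior law. Hence, up to negligible error, $(E_t,j_t)$ has the same law as $E_t$ together with its exceptional position.

*The construction.* We build blocks $\widetilde X_t\in\mathbb R^{n\times2\ell_t}$ in order. Let $F_t$ have one column for each label vertex and each vertex of $V_1,\dots,V_{t-1}$. A label vertex keeps its column of $F$. A vertex $x\in V_i$ gets the column $-v_i\widetilde X_{i,\pi_i(x)}$. Put
$$B_t=\frac{v_t}{\kappa T_{t-1}}F_t,$$
and stop with an arbitrary output if $\|B_t\|>1/2$.

For $x\in V_t$, let $a_x$ collect the variables $a_{xx'}$ over these earlier vertices $x'$. Set
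$$\widetilde X_{t,\pi_t(x)}=E_{t,\pi_t(x)}+B_ta_x+N(0,I/2-B_tB_t^\top).$$
At each unused position $j$, set $\widetilde X_{t,j}=E_{t,j}+N(0,I/2)$. No edge is used twice.

*The ideal process.* Consider instead the recursion
$$\widetilde X_{t,j}=E_{t,j}+N(0,I/2)+\mathbf 1\{j=j_t\}\,\frac{v_t}{T_{t-1}}\Big(g^*-\sum_{i<t}v_i\widetilde X_{i,j_i}\Big).\tag{C.4}$$
Condition on $(j_t)_t$ and ignore the negligible error above. The columns with $j\ne j_t$ are independent standard Gaussians. Given the earlier blocks, column $j_t$ has the displayed drift and covariance $(1-v_t^2/T_{t-1})I$. These are exactly the successive conditional laws of $\mathsf M_1(g^*,v)$.

In this ideal law, $\widetilde X=g^*v^\top+W(I-vv^\top)^{1/2}$. For any fixed matrix $\Sigma$, the Chevet–Gordon inequality and Gaussian concentration give
$$\|W\Sigma\|\le\|\Sigma\|_F+2\sqrt n\|\Sigma\|$$
with probability at least $1-e^{-n/2}$. Also $\|g^*\|\le\sqrt K\|F\|$, since there are at most $K$ label parts.

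Let $F_t^*$ and $B_t^*$ be the submatrices indexed by clique vertices. Apply the last display with $\Sigma$ equal to $(I-vv^\top)^{1/2}$ times the diagonal matrix of the relevant weights. With overwhelming probability,
$$\|F_t\|\le\Big(2\sum_{i<t}\ell_iv_i^2\Big)^{1/2}+2\|F\|+2\sqrt{n/K},\qquad\|F_t^*\|\le1+2\|F\|+2\sqrt{n/K}.$$
By (B.3), for all $t$,
$$\|B_t\|\le\tfrac14+o(1),\qquad\|B_t^*\|\le s^{-\delta/4+o(1)}\le\theta/2.\tag{C.5}$$

*Coupling.* Condition on all $E_t$ and $\pi_t$ and on the earlier blocks, and suppose that (C.5) holds at step $t$. For $x\ne x_t^*$, the vector $a_x$ is standard Gaussian and independent of the past. The column of $x$ then has exactly the law (C.4), independently of the other columns.

For $x=x_t^*$, let $a^*$ be the clique coordinates of $a_x$. Absorbing the other coordinates into the noise, the term added to $E_{t,j_t}$ has the law of
$$B_t^*\big(a^*+N(0,(\theta^{-2}-1)I)\big)+N\big(0,I/2-\theta^{-2}B_t^*B_t^{*\top}\big).$$
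The clique has at most $s$ vertices. By (C.3), this law is within $2s\theta^{r+1}$ of $N(\kappa B_t^*\mathbf 1,I/2)$, and $\kappa B_t^*\mathbf 1$ is the drift in (C.4).

Couple the two processes block by block. They disagree with probability at most $2s^2\theta^{r+1}$, plus the negligible probability that the ideal process violates (C.5). Including the negligible error in the law of $(E_t,j_t)$, the total is at most $s^{-C}$. $\square$
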